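# A Characterization of the Grammars That Keep Language Models Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained decoding forces a language model's output into a formal language by masking every token that cannot lead to a valid string. Transformers are known to be tight, meaning that sampling from them terminates almost surely. A mask can destroy this property. We ask which constraints preserve it. For deterministic context-free constraints and models with bounded logits, we give an exact criterion, which can be checked on a trim parser in polynomial time. Either every such model terminates with exponential tails, or one of them leaks probability onto infinite sequences. For general context-free grammars, the question is $\Pi^0_2$-complete. If it is asked of Transformers alone, it is undecidable even for deterministic constraints.

## 1 Introduction

Language models are often required to produce text in a fixed format, such as JSON or a programming language. The usual method is to run a parser alongside the model, remove the tokens that the parser rejects, and renormalize (Geng et al., 2023; Willard and Louf, 2023). Any string that comes out is then well formed. But does a string come out?

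A model is **tight** if sampling from it terminates with probability 1. Du et al. (2023) prove two theorems that suggest a positive answer. Every Transformer is tight (their Thm. 5.9), and a stochastic finite-state model is tight exactly when termination is possible from every reachable state (their Thm. 5.3). A mask is designed to keep termination possible, so a masked Transformer appears to have both guarantees. In fact neither applies: the mask can withhold the end-of-sequence symbol, and a parser has infinitely many configurations.

We therefore treat tightness as a property of the *constraint*. We call a language safe if masking by it keeps every model with bounded logits tight. A safe grammar can be certified once and then used at any positive temperature, with any prompt and any weights. To our knowledge, this notion has not been studied; App. A discusses the closest work.

We characterize the safe deterministic context-free languages and obtain a polynomial-time test (§4.1). For simple grammars, the criterion says that no nonterminal derives two copies of itself. Without determinism, safety is $\Pi^0_2$-complete (§4.2). We then turn to particular architectures (§5). The criterion is exact for recurrent networks with bounded activations. For Transformers it is sufficient, and we prove that no computable criterion is exact. The reason is that a parser can extract, from a Transformer's own sampling noise, a bit that the Transformer cannot predict.

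## 2 Motivating Examples

Let $\Sigma$ be an alphabet and $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$. An **autoregressive sequence model** (ASM) gives a distribution $p(\cdot\mid x)$ on $\overline\Sigma$ for each $x\in\Sigma^*$. We use the measure on sequences constructed by Du et al. (2023), and write $T\le\infty$ for the number of symbols before EOS. The ASM is tight if $P(T<\infty)=1$. Otherwise it **leaks**.

**Definition 2.1.** An ASM has **floor** $\delta>0$ if $p(a\mid x)\ge\delta$ for all $a\in\overline\Sigma$ and $x\in\Sigma^*$. It is **floored** if it has some floor.

These are the softmax models with bounded logits. The compactness argument of Du et al. shows that they include Transformers and RNNs with bounded activations.

**Definition 2.2.** Let $L\subseteq\Sigma^*$ be nonempty. The **mask** $M_L(x)$ is the set of $a\in\overline\Sigma$ such that $xa$ is a prefix of a string in $L\cdot\mathrm{EOS}$. The **masked model** is
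$$p_L(a\mid x)=\frac{p(a\mid x)}{\sum_{a'\in M_L(x)}p(a'\mid x)},\qquad a\in M_L(x).$$
The language $L$ is **safe for** a class of floored ASMs if $p_L$ is tight for every $p$ in the class. It is **safe** if it is safe for all floored ASMs.

Every nonempty regular language is safe, since each of its prefixes has a completion of bounded length. Recursion changes this.

**Example 2.3 (brackets).** Let $L$ consist of the balanced strings over `(` and `)`. Let $p$ always give probability $1/2$ to `(`, and $1/4$ each to `)` and EOS. A Transformer with constant output does this. Under the mask, the depth increases with probability $2/3$, so an opened bracket is eventually closed with probability $1/2$. The termination probability satisfies $Z=\frac13+\frac23\cdot\frac12Z$. Hence $Z=1/2$.

**Example 2.4 (safe nesting).** The language $\{\mathtt a^n\mathtt b^n:n\ge1\}$ also has unbounded depth, but it is safe. A floored model eventually emits $\mathtt b$, and the mask dictates the rest.

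**Example 2.5 (a closing symbol).** Extend Ex. 2.3 with a symbol `]` that is always allowed and closes all open brackets. This language is safe, because `]` followed by EOS completes every prefix. Its intersection with a regular language is Ex. 2.3. Thus two safe constraints can be unsafe when imposed together.

## 3 The Masked Model as a Random Run

### 3.1 Parsers

**Definition 3.1.** A **parser** has a finite state set $Q$, a finite stack alphabet $\Gamma$, and finitely many rules
$$qA\xrightarrow{a}r\alpha,\qquad q,r\in Q,\quad A\in\Gamma,\quad \alpha\in\Gamma^*,\quad a\in\overline\Sigma\cup\{\varepsilon\}.$$
The pair $qA$ is a **head**, and one head is designated initial. Each head has either a single rule, labeled $\varepsilon$, or rules with distinct labels in $\overline\Sigma$.

A **configuration** is a word $q\gamma\in Q\Gamma^*$, with the top of the stack on the left. The rule above moves $qA\gamma$ to $r\alpha\gamma$. We write $c\to^*c'$ if a finite, possibly empty, run leads from $c$ to $c'$. In that case $c\gamma\to^*c'\gamma$ for every $\gamma$. A configuration is **reachable** if a run from the initial head leads to it, and its head is then also called reachable.

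The parser **parses** $L$ if the runs from the initial head to an empty stack spell exactly $L\cdot\mathrm{EOS}$. It is **trim** if the stack can be emptied from every reachable configuration. A trim parser computes the mask with no further lookahead.

**Lemma 3.2.** Every nonempty deterministic context-free language has a trim parser, which can be computed from a deterministic pushdown automaton for it.

*Proof.* This is standard; see App. B. ∎

### 3.2 Sampling

**Lemma 3.3.** Fix a trim parser for $L$.

1. If $p$ has floor $\delta$, sampling from $p_L$ drives a run in which every available rule has conditional probability at least $\delta$. The run is finite if and only if $T<\infty$, and its length is at least $T$.
2. Suppose a strategy names an available rule after each unfinished run, and let $0<\eta<1$. There is a floored ASM under which each move is the named one with conditional probability at least $1-\eta$.

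*Proof.* See App. B. ∎

The rule probabilities may depend on the entire history, so the run is generally not a Markov chain on configurations.

## 4 Characterizing Safety

### 4.1 Self-Renewing Heads

To survive, a model must grow the stack although it keeps making unintended moves. It can do so if it is able to leave material on the stack that lets it recover from any way of popping the current symbol.

**Definition 4.1.** Let $h$ be a head, regarded as a configuration with one stack symbol. An **exit** of $h$ is a state $s$ with $h\to^*s$. A **loop** of $h$ is a word $\beta\in\Gamma^*$ with $h\to^*h\beta$. The head is **self-renewing** if, for every exit $s$, there are a loop $\beta$ and a word $\gamma$ with
$$s\beta\to^*h\gamma .$$

**Example 4.2.** Inside a bracket, Ex. 2.3 uses the rules $qA\to qAA$ and $qA\to q$. The only exit of $qA$ is $q$, and the loop $A$ renews it. Ex. 2.5 adds $qA\to r$ for the closing symbol, together with $rA\xrightarrow{\varepsilon}r$. No loop leads from the new exit $r$ back to $qA$.

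**Theorem 4.3.** For a trim parser of $L$, the following are equivalent.

1. $L$ is safe.
2. No reachable head is self-renewing.
3. For every $\delta>0$ there are $C,c>0$ such that, for every $p$ with floor $\delta$, the masked model satisfies $P(T>n)\le Ce^{-cn}$ for all $n$.

*Proof.* Clearly (3) implies (1). App. C.1 proves that (2) implies (3), and App. C.2 proves that (1) implies (2). ∎

In particular, if one floored model has infinite expected length under such a constraint, then another one leaks. This fails for arbitrary languages. The language $\{\mathtt a^n\mathtt b^{2^n}:n\ge0\}$ is safe, yet the masked uniform model has infinite expected length.

**Corollary 4.4.** Given a trim parser, safety can be decided in polynomial time. Hence safety is decidable for deterministic context-free languages.

*Proof.* See App. C.3. ∎

Decidability extends to subword vocabularies. The constraint on tokens is an inverse homomorphic image of the constraint on characters, so it is again deterministic context-free.

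A grammar is **simple** if its productions have the form $A\to aB_1\cdots B_k$, with at most one for each pair $(A,a)$. It is **expansive** if some nonterminal derives a sentential form containing two copies of itself (cf. Ginsburg and Spanier, 1968).

**Corollary 4.5.** A simple grammar without useless nonterminals generates a safe language if and only if it is not expansive.

*Proof.* See App. C.3. ∎

For example, lists whose elements may themselves be lists are unsafe.

### 4.2 Beyond Determinism

**Theorem 4.6.** Deciding whether a context-free grammar with nonempty language generates a safe language is $\Pi^0_2$-complete, even over three symbols.

*Proof.* See App. C.4. ∎

The usual encoding of computations does not suffice here, because a floored model cannot write an infinite computation without error. We give the model a backspace symbol, and allow EOS only when an error has stood uncorrected for a long time.

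## 5 Analysis of Common Language Models

A safe language is safe for every floored architecture. We now ask when the converse holds.

### 5.1 Recurrent Neural Language Models

An RNN ASM updates its state by $\mathbf h_t=\sigma(W\mathbf v_t+U\mathbf h_{t-1}+\mathbf b)$, where $\mathbf v_t$ embeds the $t$th symbol. Its logits are linear in $\mathbf h_t$.

**Proposition 5.1.** The RNN ASMs with a bounded continuous activation $\sigma:\mathbb R\to\mathbb R$ are exactly the floored ASMs. Hence a language is safe for them if and only if it is safe.

*Proof.* See App. D.1. ∎

### 5.2 Transformer and Finite-State Language Models

A **finite-state model** here is an ASM whose probabilities are positive and depend only on the state of a deterministic finite automaton reading the prefix. Smoothed $n$-gram models are examples.

**Definition 5.2.** A **Transformer** starts from vectors $\mathbf v_i$, each the sum of a symbol embedding and a position embedding from a fixed bounded set. Position 0 holds a start symbol. Each of finitely many layers replaces $\mathbf v_i$ by a continuous function of $\mathbf v_i$ and finitely many attention outputs
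$$\frac{\sum_{j\in J_i}e^{s_{ij}(\mathbf v_i,\mathbf v_j)}\,V(\mathbf v_j)}{\sum_{j\in J_i}e^{s_{ij}(\mathbf v_i,\mathbf v_j)}} .$$
Here $V$ is continuous, and the scores $s_{ij}$ are uniformly bounded and equicontinuous on compact sets. For each attention output, $J_i$ is either the whole prefix $\{j\le i\}$ or a window of fixed length ending at $i$. The logits are linear in the last vector of the last layer.

This covers the model of Du et al., as well as rotary embeddings and sliding windows. As in their Lemma 5.8, all vectors stay in a compact set, so the model is floored. We also need a qualitative form of Hahn's (2020) sensitivity bound.

**Lemma 5.3.** For every Transformer there is an $r$ with the following property. For all fixed $u,v,y$ with $|u|=|v|$ and $|y|\ge r$,
$$\lim_{n\to\infty}\ \max_{x\in\Sigma^n,\ a\in\overline\Sigma}\big|p(a\mid xuy)-p(a\mid xvy)\big|=0 .$$

*Proof.* See App. D.2. ∎

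**Theorem 5.4.** Given a trim parser, it is undecidable whether its language is safe for Transformers. The same holds for finite-state models and for smoothed $n$-gram models.

*Proof.* See App. D.3. ∎

In the proof, the parser repeatedly applies one of two tests, chosen by a parity of the earlier text. Sampling noise keeps changing this parity, and the model loses track of it. The model can therefore leak only if some string passes both tests, which is undecidable. The mask never removes any symbol other than EOS.

**Corollary 5.5.** There is a deterministic context-free constraint under which every Transformer is tight but some finite-state model leaks.

*Proof.* See App. D.4. ∎

## 6 Conclusion

Whether constrained decoding must terminate can be read off a deterministic parser: all floored models terminate, with exponential tails, exactly when no reachable head is self-renewing. This gives an efficient certificate that covers every Transformer. No algorithm can extend the test to all context-free grammars, or refine it to accept exactly the constraints that are safe for Transformers.

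## Limitations

Safety is a worst-case notion. An unsafe grammar need not make a given trained model leak, and the constants in Thm. 4.3 can be very large. Truncated samplers, such as top-$k$ and nucleus sampling, have no floor and are not covered.

The activation in Prop. 5.1 is built for the purpose, and we do not prove the converse for tanh networks. The leaking Transformer in Thm. 5.4 uses a periodic position embedding that depends on the instance. We leave open the case of Transformers with no position information.

## References

- R. Ahlswede, C. Deppe, and V. Lebedev. 2006. Non-binary error correcting codes with noiseless feedback, localized errors, or both. *ISIT*.
- F. Alpay and B. Senturk. 2026. Attention meets reachability: Structural equivalence and efficiency in grammar-constrained LLM decoding. arXiv:2603.05540.
- T. Booth and R. Thompson. 1973. Applying probability measures to abstract languages. *IEEE Trans. Computers*.
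- A. Bouajjani, J. Esparza, and O. Maler. 1997. Reachability analysis of pushdown automata. *CONCUR*.
- T. Brázdil, S. Kiefer, A. Kučera, and I. Hutařová Vařeková. 2010. Runtime analysis of probabilistic programs with unbounded recursion. arXiv:1007.1710.
- Y. Chen, S. Gilroy, A. Maletti, J. May, and K. Knight. 2018. Recurrent neural networks as weighted language recognizers. *NAACL*.
- Y. Chen and X. Wang. 2026. When do repetition loops lock? arXiv:2610.24715.
- L. Du, L. Torroba Hennigen, T. Pimentel, C. Meister, J. Eisner, and R. Cotterell. 2023. A measure-theoretic characterization of tight language models. *ACL*.
- C. Dwork and L. Stockmeyer. 1992. Finite state verifiers I: The power of interaction. *JACM*.
- J. Endrullis, C. Grabmayer, and D. Hendriks. 2009. Complexity of Fractran and productivity. *CADE*.
- J. Esparza, D. Hansel, P. Rossmanith, and S. Schwoon. 2000. Efficient algorithms for model checking pushdown systems. *CAV*.
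- J. Esparza, A. Kučera, and R. Mayr. 2004. Model checking probabilistic pushdown automata. *LICS*.
- K. Etessami and M. Yannakakis. 2015. Recursive Markov decision processes and recursive stochastic games. *JACM*.
- S. Geng, M. Josifoski, M. Peyrard, and R. West. 2023. Grammar-constrained decoding for structured NLP tasks without finetuning. *EMNLP*.
- S. Ginsburg and E. Spanier. 1968. Derivation-bounded languages. *JCSS*.
- M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*.
- J. Hartmanis. 1967. Context-free languages and Turing machine computations. *Proc. Symp. Applied Math.*
- J. Hopcroft and J. Ullman. 1979. *Introduction to Automata Theory, Languages, and Computation*.
- B. Kaminski and J.-P. Katoen. 2015. On the hardness of almost-sure termination. *MFCS*.
- D. Neider, P. Totzke, and M. Zimmermann. 2019. Optimally resilient strategies in pushdown safety games. arXiv:1912.04771.
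- K. Park, J. Wang, T. Berg-Kirkpatrick, N. Polikarpova, and L. D'Antoni. 2024. Grammar-aligned decoding. *NeurIPS*.
- E. Post. 1946. A variant of a recursively unsolvable problem. *Bull. AMS*.
- S. Welleck, I. Kulikov, J. Kim, R. Y. Pang, and K. Cho. 2020. Consistency of a recurrent language model with respect to incomplete decoding. *EMNLP*.
- B. Willard and R. Louf. 2023. Efficient guided generation for large language models. arXiv:2307.09702.
- S. Zhang et al. 2026. Decode-time grammars. arXiv:2607.18357.

## A Related Work

Tightness has mostly been studied one model at a time. Booth and Thompson (1973) treat probabilistic grammars as branching processes. Cor. 4.5 is what that view suggests, although our rule probabilities may depend on the history. Chen et al. (2018) show that tightness of a given ReLU RNN is undecidable, and Kaminski and Katoen (2015) show that almost-sure termination of probabilistic programs is $\Pi^0_2$-complete. In those results, the input is a Turing-complete system. In Thms. 4.6 and 5.4, the input is a grammar, and every model involved is tight before masking.

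Welleck et al. (2020) and Chen and Wang (2026) study non-termination caused by truncating unlikely tokens. Park et al. (2024) and Alpay and Senturk (2026) study how grammar masks distort the distribution. Zhang et al. (2026) remark that a mask guarantees nothing about termination. We determine when it does.

For pushdown automata with fixed rule probabilities, almost-sure termination is decidable (Esparza et al., 2004), and the possible tails are classified by Brázdil et al. (2010). With a controller, termination questions are undecidable in general (Etessami and Yannakakis, 2015). Thm. 4.3 allows arbitrary controllers but quantifies over all floors, which makes the problem combinatorial. Closest in spirit are Neider et al. (2019), who compute how many disturbances a controller can survive in a pushdown game. Their disturbances are counted in the worst case, whereas ours occur at random at a positive rate.

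Several proof devices are borrowed. App. C.2 adapts the usual construction of a synchronizing word. App. C.4 combines invalid computations (Hartmanis, 1967) with the erasing symbol of feedback codes (Ahlswede et al., 2006). App. D.3 hides the choice between two tests, as in private-coin verification (Dwork and Stockmeyer, 1992). Our verifier, however, is deterministic and must obtain its coin from the prover.

## B Proofs for §3

**Proof of Lemma 3.2.** The language $L\cdot\mathrm{EOS}$ is deterministic context-free and prefix-free, so a deterministic pushdown automaton accepts it by empty stack. We trim this parser with the predicting-machine construction (Hopcroft and Ullman, 1979).

Let $S(\gamma)$ be the set of states $q$ such that $q\gamma$ can be emptied. Then $S(\varepsilon)=Q$, and $S(A\gamma)$ is the set of $q$ such that $qA$ has an exit in $S(\gamma)$. Exits are computable (App. C.3). Annotate each stack symbol with $S(\gamma)$, where $\gamma$ is the stack beneath it. The rules can maintain these annotations, and an annotated head determines whether the result of each rule can be emptied. Delete the rules for which it cannot. ∎

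**Proof of Lemma 3.3.** An $\varepsilon$-move is forced, so trimness excludes infinite sequences of them. Suppose the parser has read $x\in\Sigma^*$ and made all its $\varepsilon$-moves. Every available label lies in $M_L(x)$, by trimness. Every element of $M_L(x)$ is an available label, by determinism. After EOS, only $\varepsilon$-moves remain, and they empty the stack. Masking does not decrease the probability of an allowed symbol, which proves (1).

For (2), note that $x$ determines the run so far. Give the label of the named rule probability $1-\eta$, and divide $\eta$ evenly among the other symbols. Use the uniform distribution on prefixes that the parser rejects. ∎

## C Proofs on Characterizing Safety (§4)

### C.1 Exponential Tails

Assume that no reachable head is self-renewing. Fix a floor $\delta$. All constants below depend only on $\delta$ and the parser. Let $\tau\le\infty$ be the length of the random run, and let $\mathcal F_t$ be its history at time $t$.

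**The tree of a run.** The **episode** $E_t$ of a time $t<\tau$ consists of the times $u\ge t$ such that the stack height throughout $[t,u]$ is at least its height at $t$. Episodes are nested or disjoint. They arrange the times $t<\tau$ into a tree rooted at 0, in which $E_t$ is the subtree at $t$.

The children of $t$ are the times at which the symbols written by move $t$ first reach the top. So each node has at most $d$ children, where $d\ge1$ bounds the number of symbols written by a rule. The ancestors of $t$ are known at time $t$.

**One head.** For each reachable head $h$, choose an exit $s_h$ such that $s_h\beta\to^*h\gamma$ holds for no loop $\beta$ and no word $\gamma$. Choose a run from $h$ to $s_h$, and let $N$ bound the lengths of these runs.

Suppose that the configuration at a stopping time $t$ is $h\alpha$. Let $G_t$ count the times in $E_t$ with head $h$. At any such time the configuration is $h\beta\alpha$, and $\beta$ is a loop because $\alpha$ has not been touched. With conditional probability at least $\delta^N$, the next moves follow the chosen run to $s_h\beta\alpha$. From then on, $h$ cannot occur in $E_t$, by the choice of $s_h$. Therefore
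$$P(G_t>kN\mid\mathcal F_t)\le(1-\delta^N)^k .$$
Hence there is a $\lambda>0$ with
$$\mathbb E\big[e^{\lambda G_t}\mid\mathcal F_t\big]\le2 . \tag{1}$$

**All heads.** For a set $U$ of reachable heads, let $Z_U$ count the nodes whose own head and whose ancestors' heads all lie in $U$. Then $Z_\emptyset=0$, and $Z_U=\tau$ when $U$ contains all reachable heads. We show by induction on $|U|$ that $Z_U$ has an exponential tail.

Fix $h\in U$. Let $t_1<t_2<\cdots$ list the nodes with head $h$ whose proper ancestors all have heads in $U\setminus\{h\}$. Each is the root or a child of a node counted by $Z_{U\setminus\{h\}}$, so there are at most $dZ_{U\setminus\{h\}}+1$ of them. Put $G^{h,i}=G_{t_i}$, or $0$ if $t_i$ does not exist. Every node with head $h$ counted by $Z_U$ lies in some $E_{t_i}$. Thus
$$Z_U\le\sum_{h\in U}\ \sum_{i\le dZ_{U\setminus\{h\}}+1}G^{h,i}.$$

The $t_i$ are stopping times with disjoint episodes, so $G^{h,i}$ is known by time $t_{i+1}$. Iterating (1) gives $\mathbb E\exp(\lambda\sum_{i\le m}G^{h,i})\le2^m$. By Markov's inequality and a union bound,
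$$P(Z_U>|U|Kn)\le\sum_{h\in U}\Big(P(Z_{U\setminus\{h\}}>n)+2^{dn+1}e^{-\lambda Kn}\Big).$$
Choosing $K$ with $e^{\lambda K}\ge2^{d+1}$ completes the induction. Since $T\le\tau$, statement (3) follows. ∎

### C.2 Constructing a Leak

Let $h$ be reachable and self-renewing, and let $S$ be its set of exits. Fix a reachable configuration $h\alpha$.

If $h\to^*c$, then $c\alpha$ is reachable and can be emptied, so $c$ can be emptied. In particular, $S$ is nonempty; fix $s_0\in S$. Loops are closed under concatenation. Moreover, if $s\in S$ and $\beta$ is a loop, then $h\to^*h\beta\to^*s\beta$. This has two consequences:

- **(a)** The configuration $s\beta$ can be emptied, and every way of emptying it ends in a state of $S$.
- **(b)** If $s\beta\to^*h\gamma$, then $\gamma$ is a loop.

**One loop for all exits.** Say that a loop $\beta$ *renews* $s$ if $s\beta\to^*h\gamma$ for some $\gamma$. Suppose that $\beta$ renews some of the exits, and let $s$ be another. By (a), $s\beta\to^*s'$ for some $s'\in S$. Choose a loop $\beta'$ that renews $s'$. Then $\beta\beta'$ renews $s$, as well as every exit that $\beta$ renews.

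Starting from the empty loop, we obtain a single loop $\omega$ with $s\omega\to^*h\mu_s$ for every $s\in S$. Each $\mu_s$ is a loop by (b). For each $s\in S$, fix a run
$$s\omega\to^*h\mu_s\to^*h\omega\omega\mu_s\to^*s_0\omega\omega\mu_s . \tag{2}$$
Let $R$ bound the lengths of these runs.

**The strategy.** A *checkpoint of level $k$* is a configuration together with a factorization
$$s\ \omega\gamma_k\ \omega\gamma_{k-1}\cdots\omega\gamma_1\ \alpha ,$$
where $s\in S$ and the $\gamma_i$ are loops. The strategy first attempts a fixed run to the level-1 checkpoint $s_0\omega\alpha$. From a checkpoint of level $k\ge1$, it attempts run (2). If it succeeds, it is at a checkpoint of level $k+1$, whose top two loops are $\varepsilon$ and $\mu_s\gamma_k$.

If a move deviates from (2), the strategy acts arbitrarily until the stack first shrinks to $\omega\gamma_{k-1}\cdots\omega\gamma_1\alpha$. If that never happens, the run is infinite, and we set the level to $\infty$. If it does happen, the run has emptied $s\omega\gamma_k$. By (a) its state is in $S$, so it is at a checkpoint of level $k-1$. At level 0, or if the initial attempt fails, the strategy acts arbitrarily.

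Apply Lemma 3.3(2) with $\eta=1/(3R)$. The first checkpoint is reached with positive probability. From each positive level, the level rises with conditional probability at least $2/3$, and otherwise falls by at most one. So $2^{-\text{level}}$, stopped at level 0, is a supermartingale. Starting from level 1, the probability of reaching level 0 is therefore at most $1/2$. If level 0 is never reached, the run is infinite. Hence $L$ is unsafe. ∎

### C.3 The Corollaries

**Proof of Cor. 4.4.** We use the following result (Bouajjani et al., 1997; Esparza et al., 2000). Given a nondeterministic finite automaton for a set $X$ of configurations, one can compute in polynomial time such automata for the set $\mathrm{post}^*(X)$ of configurations reachable from $X$, and for the set $\mathrm{pre}^*(X)$ of those that can reach $X$.

This yields the reachable heads and their exits. For a head $h$ and an exit $s$, a renewing loop exists exactly when
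$$\{\beta:h\beta\in\mathrm{post}^*(\{h\})\}\ \cap\ \{\beta:s\beta\in\mathrm{pre}^*(h\Gamma^*)\}\neq\emptyset .$$
These are polynomially many intersection tests on pairs of finite automata. The second claim follows from Lemma 3.2. ∎

**Proof of Cor. 4.5.** Use a one-state parser with a rule $A\xrightarrow{a}B_1\cdots B_k$ for each production. Its initial rule pushes the start symbol above a marker that is popped on EOS. This parser is trim, and the two auxiliary heads are not self-renewing, since their only loop is empty.

A nonterminal $A$ is self-renewing exactly when $A\to^*A\beta$ and $\beta\to^*A\gamma$ for some $\beta,\gamma$. These runs give a derivation from $A$ containing two copies of $A$. Conversely, take a partial derivation tree from $A$ with two leaves labeled $A$, and complete all its other leaves to terminals. Expanding it leftmost as far as the first $A$ gives $A\to^*A\beta$, where $\beta$ derives the second $A$. Expanding $\beta$ in the same way gives $\beta\to^*A\gamma$. ∎

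### C.4 Proof of Thm. 4.6

**Upper bound.** For rational $0<\delta\le1/|\overline\Sigma|$, let $\mathcal P_\delta$ consist of the models that assign, at each prefix $x$ of $L$, a distribution on $M_L(x)$ with all entries at least $\delta$. Each is the masked version of a floored ASM: give the forbidden symbols weight $\delta$ and normalize. Conversely, every masked floored ASM lies in some $\mathcal P_\delta$.

The masks are computable from the grammar. So $V_n(\delta)=\max_{\mathcal P_\delta}P(T>n)$ is a rational number, computable by backward induction. The set $\mathcal P_\delta$ is compact in the product topology, and the functions $P(T>n)$ are continuous on it and nonincreasing in $n$. By Dini's theorem, all its members are tight if and only if $V_n(\delta)\to0$. Thus safety is the $\Pi^0_2$ statement
$$\forall\delta\ \forall k\ \exists n:\ V_n(\delta)<1/k .$$

**The reduction.** A Fractran program is a finite list of positive fractions. It maps a positive integer $i$ to $\Phi(i)$, the product of $i$ with the first fraction that gives an integer, and halts if there is none. Deciding whether iteration halts from every positive integer is $\Pi^0_2$-complete (Endrullis et al., 2009). The *history* of $n$ is
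$$H_n=1^n\#\,1^{\Phi(n)}\#\,1^{\Phi(\Phi(n))}\#\cdots ,$$
which is finite exactly when the program halts from $n$.

If $\Phi(i)$ is defined, the *wrong successors* of $i$ are $1^{\Phi(i)+1}$ and the strings $1^j\#$ with $j<\Phi(i)$. Otherwise they are $1$ and $\#$. Let $K$ consist of the strings over $\{1,\#\}$ of the form
$$z_1\,1^i\#\,w\,z_2,\qquad z_1\in(1^*\#)^*,\quad i\ge1,\quad w\text{ a wrong successor of }i,\quad|z_2|\ge|z_1| . \tag{3}$$

A nondeterministic pushdown automaton recognizes $K$. It stores $|z_1|$ below a marker. It guesses, and later verifies, the residue of $i$ modulo the product of the denominators, which determines the applicable fraction. It pushes $\Phi(i)$ tokens while reading $1^i$ and uses them to check $w$. Finally it pops through the marker and checks $|z_2|\ge|z_1|$.

Add a backspace symbol $\triangleleft$. Let $\mathrm{ed}(y)$ be the text left after typing $y$, where a backspace on empty text does nothing. Define
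$$L=\{1^n\#y:\ n\ge1,\ 1^n\#\,\mathrm{ed}(y)\in K\}.$$
The self-erasing strings form the context-free language $D$ given by $D\to\varepsilon\mid1D{\triangleleft}D\mid\#D{\triangleleft}D$. We obtain $L$ from $K\cap1^+\#\{1,\#\}^*$ by replacing the first $\#$ with $\#(D\triangleleft)^*D$ and each later symbol $a$ with $aD$. So a grammar for $L$ is computable.

After $1^n\#$, the mask always allows all three symbols, since one can erase everything and write a wrong successor. Let $z^{(t)}$ be the edited text, including $1^n\#$, after $t$ further symbols. EOS is allowed exactly when $z^{(t)}\in K$.

**If the program always halts, $L$ is safe.** Take a model with floor $\delta$. It almost surely completes an initial block $1^n\#$. From edited text $z$, its conditional probability of terminating is at least some $c(z)>0$, and at least $\delta$ if $z\in K$. By Lévy's zero–one law, this conditional probability tends to 0 almost surely on $\{T=\infty\}$. So, almost surely on that event, each text is visited finitely often, and so is $K$.

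The first fact gives $|z^{(t)}|\to\infty$, so $z^{(t)}$ converges to an infinite word. This word departs from the finite history $H_n$, and therefore has a prefix $z_11^i\#w$ as in (3). Then $z^{(t)}\in K$ for all large $t$, contradicting the second fact. Hence $P(T=\infty)=0$.

**If $H_n$ is infinite, $L$ is unsafe.** For a text $z$ beginning with $1^n\#$, let $m$ be the length of its longest common prefix with $H_n$, and let $r=|z|-m$. We claim that there is a constant $C$ with
$$z\in K\implies m\le Cr . \tag{4}$$
Indeed, in (3) the string $z_11^i\#w$ is not a prefix of $H_n$, so $r\ge|z_2|+1\ge|z_1|+1$. If $m>|z_1|$, then $z_1$ consists of complete blocks of $H_n$, and the common prefix ends within the next two blocks. The first block of $H_n$ has fixed length, and each later one is at most a constant times as long as its predecessor. So $m\le C(|z_1|+1)$ in all cases, which proves (4).

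Now consider a model that favors the next symbol of $H_n$ when $r=0$, and favors $\triangleleft$ otherwise. It gives the favored symbol probability $1-\eta$, where $0<\eta<1/(C+2)$, and divides the rest evenly. With positive probability it starts with $1^n\#$.

Let $e_t$ count the unfavored symbols among the next $t$. Only these increase $r$, so $r\le e_t$. A favored symbol raises $m-r$ by one, and any other lowers it by at most one, so $m>t-2e_t$. By comparison with a random walk of positive drift, there is positive probability that $(C+2)e_t\le t$ for all $t$. On that event $m>Cr$ at all times, and by (4) EOS is never allowed. ∎

## D Proofs for Common Language Models (§5)

### D.1 Proof of Prop. 5.1

A bounded activation gives bounded logits, and hence a floor. Conversely, let $p$ have floor $\delta$. Identify the product space $X=\{0,1\}^{\Sigma^*\times\overline\Sigma\times\mathbb Z_{>0}}$ homeomorphically with the Cantor set in $[0,1]$. For $a\in\Sigma$ and $y\in\overline\Sigma$, define continuous maps on $X$ by
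$$(S_az)(x,y,i)=z(ax,y,i),\qquad r_y(z)=\sum_{i\ge1}2^{-i}z(\varepsilon,y,i).$$
Let $z_0(x,y,\cdot)$ be a binary expansion of $\log p(y\mid x)/\log\delta\in[0,1]$.

The hidden coordinates are indexed by $j\in\{0\}\cup\overline\Sigma$. Choose distinct even integers $o(a,j)$. For $z\in X$, set
$$\sigma(z+o(a,0))=S_az,\qquad\sigma(z+o(a,y))=r_y(S_az).$$
These translates of $X$ are disjoint and compact, so Tietze's theorem extends $\sigma$ to a continuous map $\mathbb R\to[0,1]$.

Let $U$ copy coordinate 0 to every coordinate. Embed $a$ as $(o(a,j))_j$, and take $W=I$ and $\mathbf b=0$. Start from $(z_0,(r_y(z_0))_y)$. After reading $x$, coordinate $y$ equals $\log p(y\mid x)/\log\delta$. Multiplying by $\log\delta$ gives the required logits. ∎

### D.2 Proof of Lemma 5.3

Let $w$ bound the window lengths, with $w=0$ if there are no windows. Compare the computations on $xuy$ and $xvy$, where $|x|=n$. They agree at positions $i\le n$. We claim that after $k$ layers they differ by $o(1)$, uniformly in $x$, at all positions $i>n+|u|+kw$.

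For $k=0$ the vectors there are equal. Assume the claim for $k$, and let $i>n+|u|+(k+1)w$. A window ending at $i$ contains only positions covered by the claim, so its attention output changes by $o(1)$.

For attention over the whole prefix, divide the numerator and denominator by $i+1$. All summands are bounded, and the denominator is bounded away from zero. The summands with $j\le n$ change uniformly by $o(1)$, because $\mathbf v_j$ is unchanged and the scores are equicontinuous. The other summands, of which there are at most $|uy|$, contribute $O(1/n)$. So this output also changes by $o(1)$.

Uniform continuity on compact sets completes the induction. With $\ell$ layers, take $r=\ell w+1$. ∎

### D.3 Proof of Thm. 5.4

**The constraint.** An instance of Post's correspondence problem consists of two homomorphisms $\varphi_0,\varphi_1:I^*\to\Delta^*$. It is undecidable whether $\varphi_0(z)=\varphi_1(z)$ for some nonempty $z$ (Post, 1946). Let $\Sigma$ be the disjoint union of $I$, $\Delta$ and $\{\mathtt a,\mathtt b,\mathtt c,@,\#\}$. Put
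$$C_j=\{z\,@\,\mathrm{reverse}(\varphi_j(z)):z\in I^+\},\qquad F=\{\mathtt a^n\mathtt b^n\mathtt c^m:n\ge1,\ m\ge0\}.$$
The instance is solvable exactly when $C_0\cap C_1\ne\emptyset$.

Split a text into *rounds* $w_1\#,w_2\#,\dots$, where no $w_i$ contains $\#$. Let $f$ be the indicator function of $F$, and let
$$B_i=f(w_1)+\dots+f(w_{i-1})\bmod2 .$$
Round $i$ *passes* if $w_i\in C_{B_i}$. A *score* starts at 1, gains 1 for each round that passes, and loses 2 for each round that fails. Let $L$ consist of the strings in which the score is at some point nonpositive.

A parser for $L$ keeps $B_i$ in its state and the score in unary on its stack. Above a marker, it tests the current round for membership in $F$ or in $C_{B_i}$. The first symbol of the round determines which test is relevant. At $\#$ it clears this workspace and updates the bit and the score. Once the score is nonpositive, it allows every symbol, and empties the stack on EOS. Every prefix can be completed by appending empty rounds, so the parser is trim.

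The mask therefore removes only EOS, and only until the score becomes nonpositive. For $p$ with floor $\delta$, define
$$q(a\mid x)=\frac{p(a\mid x)}{1-p(\mathrm{EOS}\mid x)},\qquad a\in\Sigma .$$
Then $p_L$ is tight if and only if, under $q$, the score almost surely becomes nonpositive. Since $q(\#\mid x)\ge\delta$, all rounds are almost surely finite.

**Solvable instances leak.** Let $w\in C_0\cap C_1$ and $N=|w\#|$. The two models below give a favored symbol probability $1-\eta$ and divide $\eta$ evenly among the rest.

The first is an $(N+1)$-gram model. Whenever the current round is a prefix of $w$, it favors the next symbol of $w\#$. Otherwise it favors $\#$. For small $\eta$, each round passes with conditional probability at least $3/4$. The score dominates a random walk with positive drift, so it stays positive with positive probability.

The second model favors the $t$th symbol of $(w\#)^\infty$ at time $t$. It is a one-layer Transformer. The position embedding is the one-hot vector of the next favored symbol, the symbol embeddings and sublayer weights are zero, and the output matrix is a multiple of the identity. Layer normalization, if present, only shifts and rescales these logits.

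Cut its output under $q$ into slots of length $N$. The slots are i.i.d., and each differs from $w\#$ with probability at most $N\eta$. A correct slot that comes first, or follows a correct slot, gains one point. Any other slot loses at most $2N$ points. If $e_k$ of the first $k$ slots are incorrect, at most $2e_k$ are of the latter kind. So the score throughout slot $k$ is at least
$$k-(4N+2)e_k .$$
For $N\eta<1/(4N+2)$, this is a random walk with positive drift. It stays positive for all $k\ge1$ with positive probability.

**Unsolvable instances are safe.** Let $p$ be a Transformer or a finite-state model. There are $\#$-free words $u\in F$ and $v\notin F$ such that, for every fixed $y$,
$$\max_{x\in\Sigma^n,\ a\in\Sigma}\big|q(a\mid xu\#y)-q(a\mid xv\#y)\big|\longrightarrow0\qquad(n\to\infty). \tag{5}$$
For a Transformer, take $u=\mathtt{ab}\mathtt c^r$ and $v=\mathtt{aa}\mathtt c^r$, and apply Lemma 5.3. The conclusion passes to $q$ because its denominator is at least $\delta$. For an automaton with $k$ states, take $u=\mathtt a^k\mathtt b^k$ and $v=\mathtt a^k\mathtt b^{k+k!}$, which induce the same map on states.

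Let $g$ be the indicator function of $C_1$, and put $Y_i=(-1)^{B_i+g(w_i)}$. Since $C_0\cap C_1=\emptyset$, round $i$ can pass only if $Y_i=1$. The score after $n$ rounds is therefore at most
$$1-\frac n2+\frac32\sum_{i\le n}Y_i . \tag{6}$$
It suffices to show that $\frac1n\sum_{i\le n}Y_i\to0$ in probability.

For a string $x$ of complete rounds, let $W_1\#,W_2\#,\dots$ be the rounds that $q$ generates after $x$. Define
$$\psi_m(x)=\mathbb E\Big[(-1)^{f(W_1)+\dots+f(W_m)+g(W_{m+1})}\Big],\qquad c_m=\lim_{n\to\infty}\ \sup_{|x|\ge n}|\psi_m(x)| .$$
Conditioning on the first round gives
$$\psi_{m+1}(x)=\sum_wq(w\#\mid x)\,(-1)^{f(w)}\,\psi_m(xw\#).$$
The terms for $u$ and $v$ carry opposite signs, and each has weight at least $\theta=\delta^{\max(|u|,|v|)+1}$. Pairing weight $\theta$ from each,
$$|\psi_{m+1}(x)|\le\theta\,\big|\psi_m(xu\#)-\psi_m(xv\#)\big|+(1-2\theta)\sup_w|\psi_m(xw\#)| . \tag{7}$$

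The first term tends to 0 uniformly as $|x|\to\infty$. To see this, fix $\xi>0$. Because $q(\#\mid\cdot)\ge\delta$, there is an $M$ such that, from any prefix, $m+1$ rounds finish within $M$ symbols with probability at least $1-\xi$. By (5), the laws of the next $M$ symbols after $xu\#$ and after $xv\#$ are $o(1)$ apart in total variation. So the two expectations differ by at most $2\xi+o(1)$, and $\xi$ was arbitrary.

Thus (7) gives $c_{m+1}\le(1-2\theta)c_m$, and so $c_m\le(1-2\theta)^m$.

Now fix $m$, and let $x$ consist of the first $j-m-1$ rounds. Then $|\mathbb E[Y_j\mid x]|=|\psi_m(x)|$ and $|x|\ge j-m-1$. For $i<j-m$, the value $Y_i$ is determined by $x$. Hence $|\mathbb E[Y_iY_j]|\le c_m+o(1)$ as $j\to\infty$, uniformly in such $i$. Only $O((m+1)n)$ pairs $i,j\le n$ have $|i-j|\le m$, so
$$\limsup_{n\to\infty}\ \mathbb E\bigg[\Big(\frac1n\sum_{i\le n}Y_i\Big)^2\bigg]\le(1-2\theta)^m .$$
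This holds for every $m$, so the averages tend to 0 in probability. By (6), the score almost surely becomes nonpositive.

For each of the three classes, $L$ is therefore safe exactly when the instance is unsolvable. ∎

### D.4 Proof of Cor. 5.5

Take an unsolvable instance with $I\neq\emptyset$, and replace $F$ by the regular language $\mathtt{ab}\mathtt c^*$. The words $u$ and $v$ used for Transformers in App. D.3 still satisfy $u\in F$ and $v\notin F$. So the resulting language is safe for Transformers.

A finite automaton can now track $B_i$. Fix words $w^{(0)}\in C_0$ and $w^{(1)}\in C_1$, and let a finite-state model favor the symbols of $w^{(B_i)}\#$ in round $i$. For small $\eta$, each round passes with conditional probability at least $3/4$. The score then stays positive with positive probability, so this model leaks. ∎
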